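# How Much Can Correcting the Missingness Shift Help? Sharp Limits for CATE Estimation with Missing Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments are missing, complete and incomplete records can have different covariate distributions. We determine how much can be gained by correcting this shift when estimating conditional average treatment effects (CATE). The gain is the factor that the best complete-case estimator loses, in the worst case over missingness mechanisms, against the minimax risk for a known mechanism. We assume a bounded CATE, a richness condition on the outcome model, and a known covariate law for the complete records. Incomplete records may be used only through their covariates. If half of $N$ treatments are missing, the largest possible gain is of order $\sqrt N$ for convex CATE classes and $N/\log N$ for arbitrary classes. More generally, we find its dependence on the missingness rate, on positivity, and on the total variation size of both covariate shifts. The bounds match up to absolute constants, for arbitrary classes under a logarithmic sample-size condition. In an example attaining the $\sqrt N$ gain, every representation that is balanced in total variation has error bounded away from zero.

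## 1 INTRODUCTION

Treatment information is often missing from the data used to estimate CATE. Kuzmanovic, Hatt and Feuerriegel (2023), henceforth KHF, observed that the analyst then faces two covariate shifts. The *treatment shift* separates treated from control units. The *missingness shift* separates complete from incomplete records.

KHF bound the CATE error by the factual error plus one integral probability metric (IPM) for each shift. Their algorithm, MTRNet, uses the covariates of incomplete records to reduce the second IPM. In their experiments, its advantage over deleting these records grows with the missingness rate.

An upper bound on the error does not show that a correction is needed, or how much a better one could achieve. In this paper, we answer both questions in the minimax sense, with the covariate law of the complete records known.

Let $n$ and $m$ be the expected numbers of complete and incomplete records. Let the missingness shift be at most $\Delta$ and the treatment shift at least $1-\kappa$, both in total variation. Let every treatment be observed with probability at least $\varepsilon$, where $\varepsilon$ is at most half the average observation probability. With $\lambda(y)=y/\log(3+y)$, define

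$$
\Psi_{\rm cvx}=\min\Big\{\sqrt{m\Delta},\ \ n\min(\Delta,\kappa),\ \ \frac1\varepsilon,\ \ \Big(\frac{n\Delta}{\varepsilon}\Big)^{1/3}\Big\},
$$

$$
\Psi_{\rm all}=\min\Big\{\lambda(m\Delta),\ \ \frac1\varepsilon,\ \ \lambda\Big(\frac{n\Delta}{\varepsilon}\Big)^{1/2}\Big\}.
$$

Terms containing $\varepsilon$ are dropped when $\varepsilon=0$. Under the assumptions of Section 3, our **contributions** are the following.

1. We construct one complete-case estimator whose risk is within a factor $C(1+\Psi_{\rm all})$ of the minimax risk for every admissible mechanism. For convex classes, the factor is at most $C(1+\Psi_{\rm cvx})$. This limits every method that uses only the covariates of incomplete records.
2. We give matching examples. For convex classes they cover all parameter values. For arbitrary classes they require $n\min(\Delta,\kappa)\ge560\log N$.
3. We show that balancing can forfeit the entire gain: in our example, accurate estimation requires a representation that stays almost maximally imbalanced in total variation.

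## 2 RELATED WORK

Two lines of work bear on our question.

**(i) Causal inference with missing treatments.** Kennedy (2020) develops efficiency theory for average effects. KHF extend the CATE bound of Shalit et al. (2017) to missing treatments. Sundberg et al. (2026) study treatment allocation and note that, under the missingness assumption of KHF, CATE is a complete-case quantity. Johansson et al. (2019) and Zhao et al. (2019) show that invariant representations can harm prediction. Our Proposition 1 applies the argument of Zhao et al. to a new example.

**(ii) The value of target covariates.** In some models, knowledge of the target distribution is unnecessary. Kpotufe and Martinet (2021) show this for minimax rates over their nonparametric classes. Ge et al. (2024) show it for regular parametric models at large sample sizes. In other models, tuning to the target or to the size of the shift is useful (Lei et al., 2021; Ma et al., 2023; Wang, 2023).

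Closest to our question are three works. Ben-David and Urner (2012) study the utility of unlabeled target samples in classification. Cai et al. (2007) establish a logarithmic trade-off between global and pointwise risk. Agarwal and Zhang (2022) minimize worst-case regret over a family of targets.

To our knowledge, none of these works determines the largest ratio between the two optimal risks. Our answer uses a feature of missing data: the complete records belong to the population on which the error is measured.

## 3 PROBLEM SETUP

We have $N$ independent, identically distributed records. Each has covariates $X\in\mathbb R^d$, a treatment $T\in\{0,1\}$, an outcome $Y$, and an indicator $R$ that equals one when $T$ is observed. The CATE is $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$. We write

$$\pi(x)=\mathbb P(T=1\mid X=x),\qquad \rho(x)=\mathbb P(R=1\mid X=x).$$

**Assumption 1** *(Treatment).* $Y=Y_T$, $0<\pi<1$, and $(Y_0,Y_1)\perp T\mid X$.

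**Assumption 2** *(Missingness).* $\rho>0$ and $R\perp(T,Y_0,Y_1)\mid X$.

KHF also require $\rho<1$. Adding this does not change our theorems (Supplement B).

Let $v=\mathbb P(R=0)\in(0,1)$, so that $n=(1-v)N$ and $m=vN$. Let $P_o$ and $Q$ be the laws of $X$ given $R=1$ and $R=0$. The population law is $P=(1-v)P_o+vQ$, with density $p=dP/dP_o=(1-v)/\rho$. For fixed $v$ and $P_o$, a missingness mechanism is thus a choice of $Q$.

Total variation, written $\mathrm{TV}$, is the IPM generated by functions with values in $[0,1]$. Fix $\Delta,\kappa\in(0,1]$ and $0\le\varepsilon\le(1-v)/2$. The *admissible mechanisms* are

$$\mathcal M=\{Q\ll P_o:\ \mathrm{TV}(P_o,Q)\le\Delta,\ \rho\ge\varepsilon\}.$$

A *model* $\Theta$ is a set of conditional laws of $(T,Y)$ given $X$, with jointly measurable densities relative to one $\sigma$-finite measure. Let $\mathcal F$ be its set of CATE functions.

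**Assumption 3** *(Boundedness and richness).*

(i) The functions in $\mathcal F$ take values in $[-\frac12,\frac12]$ and are not all equal $P_o$-almost everywhere.

(ii) There are a propensity $\pi_0$ and elements $\theta_\tau\in\Theta$, one for each $\tau\in\mathcal F$, with propensity $\pi_0$ and CATE $\tau$, such that

$$\mathrm{KL}\big(\theta_\tau(\cdot\mid x),\theta_{\tau'}(\cdot\mid x)\big)\le2\pi_0(x)(1-\pi_0(x))\,(\tau(x)-\tau'(x))^2 .$$

(iii) Under $\pi_0$, the covariate laws of treated and control complete records have total variation distance at least $1-\kappa$.

The inequality in (ii) holds for outcomes with mean $(T-\pi_0(X))\tau(X)$ that are Gaussian with unit variance or take values in $\{-1,1\}$. The model may contain any other laws as well, so the propensity need not be known. Condition (iii) is vacuous when $\kappa=1$.

For an integrable weight $q\ge0$, put $\|f\|_q^2=\int qf^2\,dP_o$, and write $\|f\|_o$ when $q\equiv1$. The PEHE loss of KHF is $\|\hat\tau-\tau\|_p^2$.

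A *complete-case estimator* uses the indicators $R_i$ and the complete records. Without loss of generality, its values lie in $[-\frac12,\frac12]$. Taking the infimum over such estimators, define

$$M(q)=\inf_{\hat\tau}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\tau-\tau\|_q^2,\qquad b(Q)=M(p),\qquad\delta=M(1).$$

The *benchmark* $b(Q)$ is the minimax PEHE when $Q$ is known. No method that also uses the covariates of incomplete records can beat it, since these covariates can be simulated from $Q$. This covers MTRNet and inverse probability re-weighting. The *gain* from correcting the shift is

$$G=\inf_{\hat\tau}\ \sup_{Q\in\mathcal M}\ \frac{\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\tau-\tau\|_p^2}{b(Q)}\ \ge 1 .$$

Here $\hat\tau$ is a complete-case estimator that may depend on $\Theta$, $P_o$ and the numerical parameters, but not on $Q$. Treating $P_o$ as known separates the shift from ordinary semi-supervised gains, which occur without any shift (Göpfert et al., 2019). Throughout, $c$ and $C$ are positive absolute constants.

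## 4 THEORY: LIMITS ON THE GAIN

We bound $G$ in three steps.

- *Step 1.* We show that effects that are close on complete records are close relative to every benchmark (Lemma 1).
- *Step 2.* We show that several weighted risks can be controlled together (Lemma 2).
- *Step 3.* We find one weight that serves all mechanisms (Lemma 3).

The proofs are in Supplement A.

**Step 1.** The first lemma is a two-point bound. Its convex case uses the rescaling familiar from Donoho and Liu (1991).

**Lemma 1** *Let $\tau,\tau'\in\mathcal F$, $f=\tau'-\tau$, and $I=\min\{n\|f\|_o^2/2,\ 2n\kappa\}$. For every $Q\in\mathcal M$,*

$$\|f\|_p^2\le8\exp(I)\,b(Q).$$

*If $\mathcal F$ is convex, then also $\|f\|_p^2\le22(1+I)\,b(Q)$.*

Taking $Q=P_o$ shows that $\delta>0$.

**Step 2.** The next lemma rests on the fact that a posterior mean is optimal for all weights at once.

**Lemma 2** *The infimum defining $M(q)$ is attained. Moreover, $M$ is a supremum of functionals $q\mapsto\int qV\,dP_o$ with $0\le V\le1$. In particular, it is positively homogeneous and subadditive.*

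**Step 3.** Each mechanism calls for its own weight $p/b(Q)$. We choose a compromise by maximizing an integrated logarithm, as in proportionally fair allocation (Kelly, 1997).

**Lemma 3** *There is a weight $w\ge1/\delta$ with $M(w)\le3$ such that, for every $Q\in\mathcal M$ and every $f$ with $|f|\le1$,*

$$\frac{\|f\|_p^2}{b(Q)}\le4\|f\|_w^2+\min\Big\{\frac{4v\Delta}{b(Q)},\ \Big(\frac{6\Delta}{\varepsilon\delta}\Big)^{1/2}\|f\|_w\Big\}.$$

Our estimator $\hat\tau^*$ is a minimax estimator for the weight $w$, projected approximately onto $\mathcal F$. It uses no incomplete record.

**Theorem 1** *Under Assumptions 1–3, for every $Q\in\mathcal M$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\tau^*-\tau\|_p^2\le C(1+\Psi_{\rm all})\,b(Q).$$

*If $\mathcal F$ is convex, the same holds with $\Psi_{\rm cvx}$ in place of $\Psi_{\rm all}$.*

For convex classes, Theorem 1 gives $G\le C(1+\sqrt{Nv\Delta})$. The product $v\Delta$, which appears additively in the total variation version of the KHF bound, therefore also limits the multiplicative gain. The two shifts act in opposite directions here. A larger missingness shift permits a larger gain, while a larger treatment shift caps it at order $1+n\kappa$.

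## 5 MATCHING CONSTRUCTION

We now build a problem with many candidate effect modifiers. The complete records suffice to estimate the coefficient of any named modifier, but not to search among them. The covariates of the incomplete records show which modifier matters for the missing population.

Choose $g\ge20$ and $L\ge1$ such that

$$gL\le m\Delta,\qquad L\le\tfrac14n\min(\Delta,\kappa),\qquad g\le\frac1{2\varepsilon},\qquad g^2L\le\frac{n\Delta}{8\varepsilon}.\tag{1}$$

The gain will be of order $g$, and $L$ is the expected number of complete records used to estimate a coefficient. Set

$$s=L/n,\qquad\alpha=\min(\Delta/4,\ gs),\qquad J=\lceil8g\exp(L/8)\rceil .$$

The covariate vector is $x=(z,x_1,\dots,x_J)\in\{-1,0,1\}^{J+1}$. We use three laws, each with independent coordinates.

| Law | $z$ | Each feature $x_k$ |
|---|---|---|
| $A$ | uniform on $\{-1,1\}$ | $0$ |
| $U$ | $0$ | uniform on $\{-1,1\}$ |
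| $W$ | uniform on $\{-1,1\}$ | $\pm1$ with probability $\frac1{2g}$ each, otherwise $0$ |

Let $W_j$ be $W$ conditioned on $x_j\ne0$. Define

$$P_o=(1-s-\alpha)A+sU+\alpha W,\qquad Q_j=\Big(1-\frac{gL}m\Big)A+\frac{gL}mW_j .$$

The propensity $\pi$ equals $\kappa/4$, $1/2$ and $1-\kappa/4$ at $z=-1,0,1$, respectively. The model consists of all laws with this propensity, outcomes in $\{-1,1\}$, and CATE in the chosen class. We use two choices:

- **Convex case:** $\mathcal F=\{\sum_k\beta_kx_k:\ \sum_k|\beta_k|\le\frac12\}$ and $L=g$.
- **Finite case:** $\mathcal F=\{x_k/2:\ k\le J\}$ and $L=140\log g$.

**Lemma 4** *In both cases, Assumption 3 holds and every $Q_j$ is admissible. Furthermore:*

*(i) Every complete-case estimator has expected PEHE at least $gL/(8N)$ for some $j$, under the mechanism $Q_j$ and a law with $\tau=x_j/2$.*

*(ii) One estimator that also sees the covariates of incomplete records has expected PEHE at most $7L/N$ for every $j$ and every $\theta\in\Theta$.*

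Hence $G\ge g/56$. The estimator in (ii) is not told the mechanism, so this gain is attainable from the data. Maximizing $g$ subject to (1) gives our second main result, proved in Supplement B.

**Theorem 2** *For all $N,v,\Delta,\kappa,\varepsilon$ as in Section 3, some problem satisfying Assumptions 1–3 has a convex CATE class and*

$$G\ge c(1+\Psi_{\rm cvx}).$$

*If $n\min(\Delta,\kappa)\ge560\log N$, some such problem has a finite CATE class and*

$$G\ge c(1+\Psi_{\rm all}).$$

*Both problems have finitely many covariate values, binary outcomes, and a known propensity.*

## 6 EXAMPLES

**Regimes.** The table gives the order of the largest gain for $\Delta=\kappa=1$ and large $n$. Each of the four terms of $\Psi_{\rm cvx}$ determines one row. In the third row, $\sqrt m$ is larger than $n$.

| Incomplete records | Positivity | Convex classes | Arbitrary classes |
|---|---|---|---|
| $m=n$ | $\varepsilon=n^{-1/4}$ | $n^{1/4}$ | $n^{1/4}$ |
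| $m=n$ | $\varepsilon=0$ | $n^{1/2}$ | $n/\log n$ |
| $m=n^3$ | $\varepsilon=0$ | $n$ | $n^3/\log n$ |
| $m=n^2$ | $\varepsilon=(1-v)/2$ | $n^{2/3}$ | $n/\sqrt{\log n}$ |

In the last row, the importance weight $p$ never exceeds two. The gain is still polynomial, because the population can put very little weight where estimation is hard.

**Balancing.** Consider the convex case of Section 5 with $n=m\ge400$, $\Delta=\kappa=1$, $\varepsilon=0$ and $g=L=\sqrt m$. Every complete-case estimator has worst-case PEHE at least $1/16$, while $3.5/\sqrt m$ is attainable.

**Proposition 1** *In this example, let $Q=Q_j$ and $\tau=x_j/2$. For a representation $\Phi$, let $D_\Phi$ be the total variation distance between the laws of $\Phi(X)$ under $P_o$ and $Q_j$. Every fit $\hat\tau=(h_1-h_0)\circ\Phi$ satisfies*

$$\|\hat\tau-\tau\|_p^2\ge\tfrac1{32}\big(1-2/\sqrt m-D_\Phi\big).$$

A representation with $D_\Phi\le1/2$ thus has PEHE at least $1/80$. The good estimator succeeds by keeping the feature that predicts missingness. This statement concerns total variation and not weaker IPMs.

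**Dimension.** The convex construction has exponentially many covariates. When $\varepsilon=0$, linearly many suffice for the square-root gain.

**Proposition 2** *Let $n=m\ge1$, $\Delta=\kappa=1$ and $\varepsilon=0$. There is a problem satisfying Assumptions 1–3, with $\lceil\sqrt n\rceil^2$ binary covariates and a convex class of linear effects, for which $G\ge\sqrt n/80$.*

**Outcomes of incomplete records.** Our benchmark does not use these outcomes. In one standard model, this restriction is immaterial.

**Proposition 3** *Let $\Theta$ consist of all laws with $\pi\equiv1/2$, outcomes in $\{-1,1\}$, and CATE in $\mathcal F$. Then $b(Q)$ is also the minimax PEHE among estimators that use all the observed data.*

In this model, Theorem 1 therefore also limits imputation and likelihood methods. Supplement C proves the three propositions.

## 7 DISCUSSION

Our results support the premise of KHF: ignoring the missingness shift can cost a polynomial factor, whichever complete-case estimator is used. They also give the largest factor that any use of the incomplete covariates can recover. Balancing need not recover any of it.

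The comparison is between optimal procedures, so it does not bound the gap between two particular implementations. The estimator in Theorem 1 needs $P_o$, and we make no claim that it can be computed efficiently. Sharpness holds in the worst case over classes, and a given class may have a much smaller gain. Outside Proposition 3, the outcomes of incomplete records may bring further gains.

## A PROOF OF THEOREM 1

Since $p\ge1-v$ and $\mathrm{TV}(P,P_o)\le v\Delta$, every admissible mechanism satisfies

$$b(Q)\ge(1-v)\delta,\qquad b(Q)\ge\delta-v\Delta,\qquad\frac p{b(Q)}\le H:=\frac1{\varepsilon\delta}.\tag{2}$$

The second inequality uses that squared errors are at most one. The third uses $p\le(1-v)/\varepsilon$.

**Proof of Lemma 1.** Let $\mathbb P,\mathbb P'$ be the laws of the complete-case data under $\theta_\tau,\theta_{\tau'}$. By Assumption 3(ii),

$$\mathrm{KL}(\mathbb P,\mathbb P')\le I_0:=2n\int\pi_0(1-\pi_0)f^2\,dP_o\le n\|f\|_o^2/2 .$$

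The treated and control covariate laws have $P_o$-densities at least $\pi_0$ and $1-\pi_0$. Assumption 3(iii) thus gives $\int\min(\pi_0,1-\pi_0)\,dP_o\le\kappa$. Hence $I_0\le I$.

We use the inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$ (Tsybakov, 2009, Lemma 2.6). For any estimator,

$$\mathbb E\|\hat\tau-\tau\|_p^2+\mathbb E'\|\hat\tau-\tau'\|_p^2\ge\tfrac12\|f\|_p^2\int\min(d\mathbb P,d\mathbb P')\ge\tfrac14\|f\|_p^2\exp(-I_0).$$

This proves the first claim. If $\mathcal F$ is convex, apply the same argument to $\tau$ and $\tau+f/\sqrt{1+I_0}$. Their divergence is at most one, and $8\exp(1)<22$. ∎

**Proof of Lemma 2.** Let $\Lambda$ be a probability measure dominating the data laws. The estimators form a closed, bounded, convex subset of $L^2(\Lambda\times P_o)$, which is weakly compact. Each risk is convex. It is lower semicontinuous in norm by Fatou's lemma, and hence weakly lower semicontinuous. The infimum of the supremum of the risks is therefore attained.

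By the minimax theorem of Fan (1953), a minimum over a compact convex set commutes with a supremum over a convex set, provided the function is convex and lower semicontinuous in the first variable and affine in the second. Apply this to estimators and finitely supported priors $\nu$ on $\Theta$. For each $\nu$, the posterior mean is optimal at every $x$. Thus

$$M(q)=\sup_\nu\int q(x)\,\mathbb E_\nu\big[\operatorname{Var}(\tau(x)\mid\text{data})\big]\,dP_o(x).\qquad∎$$

**Proof of Lemma 3.** Put $D=v\Delta$. Choose $Q_0\in\mathcal M$ with $b(Q_0)\le2\inf_{Q\in\mathcal M}b(Q)$, which is possible by (2). Let $p_0$ be its population density, and set

$$q_0=p_0/b(Q_0),\qquad B=\{p_0<1/2\}.$$

Since $\int(1-p_0)_+\,dP_o\le D$, we have $P_o(B)\le2D$.

If $\varepsilon=0$, set $q_*=0$. Otherwise, consider

$$\mathcal K=\{q:\ 0\le q\le H,\ M(q)\le1\}.$$

By Lemma 2, this set is convex and weakly compact in $L^2(P_o)$. The functional $q\mapsto\int_B\log(q+1/\delta)\,dP_o$ is concave and continuous on $\mathcal K$, so it has a maximizer $q_*$. Its derivative from $q_*$ towards any $q\in\mathcal K$ is nonpositive. Therefore

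$$\int_B\frac q{q_*+1/\delta}\,dP_o\le\int_B\frac{q_*}{q_*+1/\delta}\,dP_o\le2D.\tag{3}$$

Define $w=q_0+q_*+1/\delta$. Lemma 2 gives $M(w)\le3$.

Now fix $Q\in\mathcal M$. Write $b=b(Q)$, $q=p/b$ and $r=(q-4q_0)_+$. Then

$$\|f\|_p^2/b\le4\|f\|_w^2+\int rf^2\,dP_o .$$

Outside $B$, we have $4q_0\ge2/b(Q_0)\ge1/b$, and so

$$r\le(p-1)_+/b\le4w\,(p-1)_+\qquad\text{on }B^c.\tag{4}$$

We also have $\int(p-1)_+\,dP_o\le D$ and $P(B)\le3D$. Using $r\le q$ on $B$, we obtain $\int r\,dP_o\le4D/b$. This is the first bound in the minimum.

If $\varepsilon>0$, then $q\in\mathcal K$ by (2). Equations (3) and (4) give $\int(r/w)\,dP_o\le6D$. By Cauchy–Schwarz, $r\le H$ and $|f|\le1$,

$$\int rf^2\,dP_o\le\Big(\int\frac rw\,dP_o\Big)^{1/2}\Big(\int rwf^4\,dP_o\Big)^{1/2}\le(6DH)^{1/2}\|f\|_w .$$

Since $D\le\Delta$, this gives the second bound. ∎

**Proof of Theorem 1.** Let $\tilde\tau$ attain $M(w)$. Fix a countable subset of $\mathcal F$ that is dense for $\|\cdot\|_w$. Let $\hat\tau^*$ be its first element whose squared distance to $\tilde\tau$ is within $1/2$ of the infimum. This choice is measurable.

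Fix $\theta$ and $Q$, and put

$$f=\hat\tau^*-\tau,\qquad Z=\|f\|_w^2,\qquad\xi=\|f\|_p^2/b(Q),\qquad a=n\delta .$$

The triangle inequality gives $Z\le4\|\tilde\tau-\tau\|_w^2+1$, so $\mathbb EZ\le13$. Since $w\ge1/\delta$, we have $n\|f\|_o^2\le aZ$. Lemma 3 and (2) give

$$\xi\le\frac Z\varepsilon,\qquad\xi\le4Z+\min\Big\{\frac{4m\Delta}a,\ \Big(\frac{6n\Delta Z}{\varepsilon a}\Big)^{1/2}\Big\}.\tag{5}$$

*Convex classes.* Since $\hat\tau^*\in\mathcal F$, Lemma 1 applies to each realization of $f$. It gives $\xi\le22(1+\min\{aZ/2,\,2n\kappa\})$. Together with (5),

$$\mathbb E\xi\le C\Big(1+\min\Big\{a,\ n\kappa,\ \frac1\varepsilon,\ \frac{m\Delta}a,\ \Big(\frac{n\Delta}{\varepsilon a}\Big)^{1/2}\Big\}\Big).$$

For $y\ge0$, we have $\min(a,y/a)\le y^{1/2}$ and $\min(a,(y/a)^{1/2})\le y^{1/3}$. This yields every term of $\Psi_{\rm cvx}$ except $n\Delta$.

If $\delta\le2\Delta$, that term follows from $a\le2n\Delta$. If $\delta>2\Delta$, then $b(Q)\ge\Delta$ by (2). Lemma 3 then gives $\mathbb E\xi\le56$.

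*Arbitrary classes.* Fix $t>0$. On the event $aZ\le t$, Lemma 1 gives $\xi\le8\exp(t/2)$. For the complementary event,

$$\mathbb P(aZ>t)\le13a/t,\qquad\mathbb E\big[\sqrt Z\,\mathbf 1\{aZ>t\}\big]\le13\sqrt{a/t}.$$

Applying (5) on that event cancels $a$:

$$\mathbb E\xi\le8\exp(t/2)+52+\min\Big\{\frac{52m\Delta}t,\ 13\Big(\frac{6n\Delta}{\varepsilon t}\Big)^{1/2}\Big\}.$$

Take $t=\frac12\log(3+y)$, first with $y=m\Delta$ and then with $y=n\Delta/\varepsilon$. Since $(3+y)^{1/4}\le C(1+\lambda(y)^{1/2})$, we obtain the first and third terms of $\Psi_{\rm all}$. The second follows from (5). ∎

## B PROOF OF THEOREM 2

We use the second-moment method for mixtures (Ingster and Suslina, 2003) in the following form.

**Lemma 5** *Let $\mathbb M_+$ and $\mathbb M_-$ be probability laws whose densities relative to one probability law have second moments at most $5/4$. Every real statistic $h$ satisfies*

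$$\tfrac12\int(h-\tfrac12)^2\,d\mathbb M_++\tfrac12\int(h+\tfrac12)^2\,d\mathbb M_-\ge\tfrac18 .$$

*Proof.* By Cauchy–Schwarz, each law is within $1/4$ of the reference law in total variation. Hence $\int\min(d\mathbb M_+,d\mathbb M_-)\ge1/2$. Now use $(h-\frac12)^2+(h+\frac12)^2\ge\frac12$. ∎

Let $\theta_\tau$ be the law with outcomes in $\{-1,1\}$ and mean $(T-\pi(X))\tau(X)$. Let $\mathbb P_0$ be the law of the complete-case data for $\tau=0$. The likelihood ratio of $\theta_\tau$ is

$$\ell_\tau=\prod_{i:R_i=1}\big(1+(T_i-\pi(X_i))Y_i\tau(X_i)\big).$$

Under $\mathbb P_0$, the outcomes are independent fair signs, so

$$\mathbb E_0[\ell_\tau\ell_{\tau'}]=\Big(1+(1-v)\int\pi(1-\pi)\tau\tau'\,dP_o\Big)^N.\tag{6}$$

**Proof of Lemma 4.**

*Assumptions.* For signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac43(\mu-\mu')^2$. Averaging over $T$ verifies Assumption 3(ii).

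By (1), $s\le\min(\Delta,\kappa)/4$ and $s+\alpha\le\Delta/2$. A complete record is treated with probability $1/2$. One minus the treatment shift therefore equals

$$2\int\min(\pi,1-\pi)\,dP_o=s+(1-s)\kappa/2\le\kappa .$$

*Admissibility.* The common component $A$ gives

$$\mathrm{TV}(P_o,Q_j)\le\max(s+\alpha,\ gL/m)\le\Delta .$$

As measures, $mQ_j\le mA+g^2L\,W$ and $P_o\ge A/2+\alpha W$. In particular, $Q_j\ll P_o$.

For $\varepsilon>0$, the condition $\rho\ge\varepsilon$ reads $mQ_j\le n(1/\varepsilon-1)P_o$. We compare the two components. First, $1/\varepsilon\ge2N/n$ gives $m\le n(1/\varepsilon-1)/2$. Second, the last two conditions in (1) give

$$g^2L\le\frac{\min(gL,\ n\Delta/4)}{2\varepsilon}=\frac{n\alpha}{2\varepsilon}\le n\alpha\Big(\frac1\varepsilon-1\Big).$$

*Part (i).* Under $P_o$, the features are uncorrelated given $z$, and $\int x_k^2\,dP_o=s+\alpha/g\le2s$. Write $\ell_j$ for the likelihood ratio of $\tau=x_j/2$. By (6),

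$$\mathbb E_0[\ell_j^2]\le\exp(L/8),\qquad\mathbb E_0[\ell_j\ell_k]=1\quad(j\ne k).$$

Define laws $\mathbb M_\pm$ of the data and a test point $x$ by their densities relative to $\mathbb P_0\times W$:

$$\frac1J\sum_{j=1}^J\ell_j\cdot2g\,\mathbf 1\{x_j=\pm1\}.$$

The features are independent under $W$. Each density thus has second moment at most $1+2g\exp(L/8)/J\le5/4$.

Under $Q_j$, the component $W_j$ has population weight $gL/N$. Averaged over $j$, the expected PEHE under $Q_j$ and $\theta_{x_j/2}$ is therefore at least

$$\frac{gL}N\Big[\tfrac12\int(\hat\tau(x)-\tfrac12)^2\,d\mathbb M_++\tfrac12\int(\hat\tau(x)+\tfrac12)^2\,d\mathbb M_-\Big].$$

By Lemma 5, this is at least $gL/(8N)$.

*Part (ii).* Call an incomplete record *active* if some feature $x_k$ is nonzero. Let $\hat\jmath$ be the smallest index whose feature is nonzero in every active record. Under $Q_j$, the index $j$ always qualifies.

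The number $K$ of active records is binomial with parameters $N$ and $gL/N$. Any other index qualifies with probability $\mathbb E[g^{-K}]\le\exp(-gL/2)$. Since $g\ge20$ and $L\ge1$,

$$\mathbb P(\hat\jmath\ne j)\le9g\exp(L/8-gL/2)\le\frac1{4g}.$$

Write $\tau=\sum_k\beta_kx_k$, and define

$$\tilde\beta_k=\frac2L\sum_{i:\,R_i=1,\ z_i=0}(2T_i-1)Y_iX_{ik}.$$

A record enters this sum with probability $L/N$. At $z=0$, we have $\mathbb E[(2T-1)Y\mid X]=\tau(X)/2$ for every $\theta\in\Theta$. Hence $\tilde\beta_k$ is unbiased and has variance at most $4/L$.

In the convex case, obtain $\hat\beta_k$ by clipping $\tilde\beta_k$ to $[-\frac12,\frac12]$. In the finite case, round it to the nearer of $0$ and $\frac12$. The sum has variance at most $L$, and its $N$ centered terms are bounded by two. Bernstein's inequality gives

$$\mathbb P\big(|\tilde\beta_k-\beta_k|\ge\tfrac14\big)\le2\exp\Big(-\frac{(L/8)^2}{2(L+L/12)}\Big)\le2\exp(-L/140).$$

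In both cases, the choice of $L$ thus yields $\mathbb E(\hat\beta_k-\beta_k)^2\le4/g$.

The estimator is $\hat\tau(x)=\hat\beta_{\hat\jmath}\,x_{\hat\jmath}$. Its coefficient error has Euclidean norm at most one, so its squared error under $P_o$ is at most $2s$. Its error under $A$ is zero. Under $W_j$, its squared error is always at most one, and it is at most $(\hat\beta_j-\beta_j)^2+1/(4g)$ when $\hat\jmath=j$. The expected PEHE is therefore at most

$$2(1-v)s+\frac{gL}N\Big(\frac4g+\frac1{4g}+\frac1{4g}\Big)\le\frac{7L}N.\qquad∎$$

**Proof of Theorem 2.** In the convex case, take $g=L=\Psi_{\rm cvx}/4$. All four conditions in (1) hold.

In the finite case, take $g=\Psi_{\rm all}/140$ and $L=140\log g$. If $g\ge20$, then $\log g$ is at most each of $\log(3+m\Delta)$, $\log(3+n\Delta/\varepsilon)$ and $\log N$. These bounds give the first, fourth and second conditions in (1), the second by the sample-size assumption. The third condition is immediate.

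In either case, Lemma 4 gives $G\ge g/56$ when $g\ge20$. When $g<20$, the bound $G\ge1$ suffices. For this, use a single uniform covariate $z\in\{-1,1\}$, the same propensity, and constant effects in $[0,\frac12]$ or $\{0,\frac12\}$. ∎

To enforce $\rho<1$, replace $Q_j$ by $(1-\eta)Q_j+\eta P_o$. This preserves admissibility and changes each risk by at most $(N+1)\eta$. Now take $\eta$ small.

## C PROOFS FOR SECTION 6

**Proof of Proposition 1.** The set $B=\{|\hat\tau|\ge1/4\}$ is determined by $\Phi$, so $Q_j(B)-P_o(B)\le D_\Phi$. Here $Q_j=W_j$, under which $|\tau|=1/2$. Under $P_o$, we have $\tau=0$ outside a set of mass at most $2s=2/\sqrt m$. Each population has weight $1/2$, so

$$\|\hat\tau-\tau\|_p^2\ge\tfrac1{32}\big(Q_j(B^c)+P_o(B)-2/\sqrt m\big)\ge\tfrac1{32}\big(1-D_\Phi-2/\sqrt m\big).\qquad∎$$

**Proof of Proposition 2.** Let $k=\lceil\sqrt n\rceil$. Let $P_o$ be uniform on $\{-1,1\}^{k^2}$, with the coordinates split into $k$ blocks of size $k$. Take $\pi\equiv1/2$ and the laws $\theta_\tau$ of Supplement B, for $\tau$ in

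$$\mathcal F=\Big\{\langle\beta,x\rangle:\ \sum_i|\beta_i|\le\tfrac12,\ \max_i|\beta_i|\le\tfrac1{2k}\Big\}.$$

Let $u$ have one nonzero entry in each block, with independent uniform positions and signs. Let $Q_u$ be $P_o$ conditioned on $x$ agreeing with $u$ at those entries. Its density is $\prod_i(1+u_ix_i)$. The effect $\tau_u=\langle u,x\rangle/(2k)$ equals $1/2$ under $Q_u$.

Define $\mathbb M_\pm$ by the densities $\mathbb E_u[\ell_{\pm\tau_u}\prod_i(1+u_ix_i)]$ relative to $\mathbb P_0\times P_o$. To bound their second moments, take independent copies $u,u'$ and use (6), which gives

$$\mathbb E_0[\ell_{\pm\tau_u}\ell_{\pm\tau_{u'}}]\le\exp\big(n\langle u,u'\rangle/(16k^2)\big).$$

After integrating over $x$, a block contributes a factor of one if the two positions differ. It contributes zero if they agree with opposite signs, and at most $2\exp(1/16)$ if they agree with equal signs. The second moments are thus at most

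$$\Big(1+\frac{\exp(1/16)-1}k\Big)^k<\frac54 .$$

By Lemma 5, every complete-case estimator has worst-case PEHE at least $v/8=1/16$ under some $Q_u$.

When $u$ is known, estimate $t=\langle\beta,u\rangle$ by

$$\frac2n\sum_{i:R_i=1}(2T_i-1)Y_i\langle u,X_i\rangle .$$

This is unbiased with variance at most $4k/n$. Clip it to $[-\frac12,\frac12]$, call the result $\hat t$, and put $\hat\tau(x)=\hat t\,\langle u,x\rangle/k$.

Since $\sum_i\beta_i^2\le1/(4k)$, the risk is at most $1/k$ under $P_o$ and at most $4k/n+1/(4k)$ under $Q_u$. Hence $b(Q_u)\le5/\sqrt n$, and $G\ge\sqrt n/80$. ∎

**Proof of Proposition 3.** For complete records, put $S=(2T-1)Y$. Call the indicators $R_i$, together with the pairs $(X_i,S_i)$ of the complete records, the *reduced data*.

Under the laws $\theta_\tau$ of Supplement B, the observed treatments and the outcomes of incomplete records are fair coins, independent of each other, of all covariates, and of the reduced data. The covariates of incomplete records can be drawn from $Q$. On this subfamily, any estimator can therefore be simulated from the reduced data. Averaging over the simulation does not increase its risk.

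For every law in $\Theta$, the sign $S$ has conditional mean $\tau(X)/2$. The risk of a reduced-data estimator thus depends only on $\tau$. Its worst-case risk over $\Theta$ equals its worst-case risk over the subfamily. So no estimator using all the observed data has worst-case risk below $b(Q)$. The reverse inequality is immediate. ∎
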